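# On the Cutoff Phenomenon for the Andersen Thermostat with Finite Range Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract** Li (J. Stat. Phys. 129, 2007) showed that the Andersen dynamics of $N$ free-streaming particles with collision frequency $\nu$ relaxes on the time scale $N/\nu$. We consider $N$ particles on a $d$-dimensional torus with smooth, uniformly bounded interactions of finite range on a graph of polynomial growth, and let $N\to\infty$ with $\nu/N$ fixed. Under a logarithmic Sobolev inequality which is uniform in the volume and in the boundary condition, we prove that there is a cutoff. The worst case total variation distance to equilibrium falls from $1-o(1)$ to $o(1)$, in a window of length $O(\log\log N)$, at a time of order
$$\Big(\frac N\nu+\frac\nu N\Big)\log N .$$
Without the logarithmic Sobolev inequality, we prove that such interactions cannot delay regularization. From every initial state, the singular part of the transition probability has mass $o(1)$ at the free-streaming time $\frac N\nu\log N+O(\log\log N)$.

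## 1 Introduction

The Andersen thermostat [1] samples the canonical ensemble by interrupting Newton's equations
$$\dot q_i=v_i,\qquad \dot v_i=-\nabla_{q_i}\Phi(q),\qquad i=1,\dots,N, \tag{1.1}$$
at the times of a Poisson process of rate $\nu$. At each such time one particle, chosen uniformly, receives a new Maxwellian velocity. With unit mass and temperature, the invariant measure is
$$\pi(dq\,dv)=Z^{-1}e^{-\Phi(q)-|v|^2/2}\,dq\,dv .$$
Let $P^t_x$ be the law at time $t$ of the process started at $x$, and put
$$\Delta(t)=\sup_x\|P^t_x-\pi\|_{TV}.$$
The user of the method needs to know when $\Delta(t)$ becomes small for a large system, and how this depends on $\nu$.

E and Li [6] proved exponential decay of $\Delta$ on the torus, with an exponent of order $\nu^{2N}$. Li [9] obtained an exponent of order $\nu$ for one particle in one dimension. For $N$ free-streaming particles he gave a bound which becomes small at $t\approx\frac N\nu\log N$ [9, Theorem 6.5]. He also pointed out that $P_x^t$ has a singular part at all times [9, Theorem 4.8, Remark 4.9].

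For interacting particles, Bou-Rabee and Eberle [3] proved Wasserstein contraction at a rate independent of $N$. On the torus they require weak interactions and large $\nu/N$. When all velocities are refreshed together, sharp rates are known in $L^2$ [11] and, for convex or mildly non-convex potentials, in relative entropy [14, 15]. These results do not determine the total variation mixing time of an interacting system from a given state. In particular, $P_x^t$ has infinite relative entropy for every $t$.

We treat lattice systems, such as coupled rotors. The labels of the particles form a graph of polynomial growth, and the force on a particle is a smooth bounded function of its own position and those of its neighbors. We assume the usual high temperature condition, a uniform logarithmic Sobolev inequality. For any fixed value of $\nu/N$ and all large $N$, we prove that there is a time $T_N$ with
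$$\Delta(T_N)\ge1-\frac1{\log N},\qquad \Delta(T_N+C\log\log N)\le\frac1{\log N},\qquad T_N\asymp\Big(\frac N\nu+\frac\nu N\Big)\log N .$$
The constants in the last relation do not depend on $\nu/N$. Thus equilibrium is reached abruptly, and it is reached soonest when $\nu/N$ is of order one. Neither convexity nor translation invariance is assumed. To our knowledge this is the first cutoff theorem for the Andersen dynamics of interacting particles.

Cutoff with a window of this size was proved for the Glauber dynamics of the lattice Ising model by Lubetzky and Sly [12]. We follow a different route, due to Salez [19, 20] and Pedrotti and Salez [17]; see also [18]. It compares the variance of the logarithm of the density with the dissipation of entropy. In [17, 20] the comparison comes from non-negative curvature. It is not available here, because there is no density and because the dissipation involves only the velocities.

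Two new estimates remove these obstacles. The first says that at time $\frac N\nu\log N+O(\log\log N)$ the law is nearly invariant under polynomially small translations. It holds for every interaction of the above type, at any temperature. The second bounds the variance by the dissipation accumulated over a time interval.

Sections 2 and 3 contain the assumptions and the main theorem. Regularization is proved in Sect. 4, decay of entropy in Sect. 5, and the variance estimate in Sect. 6. The proof is completed in Sect. 7, and Sect. 8 describes what remains open.

## 2 Andersen Dynamics with Finite Range Interactions

The phase space is $\Gamma=\mathbb D\times\mathbb R^{dN}$, where $\mathbb D=\mathbb R^{dN}/\mathbb Z^{dN}$. Let $\varphi_t$ be the flow of (1.1), let $g$ be the standard Gaussian density on $\mathbb R^d$, and let $\mathcal S(i,u)$ replace $v_i$ by $u$. Throughout,
$$\lambda=\nu/N,\qquad \ell=\log N,\qquad R=\ell^2 .$$

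**Definition 2.1** (Andersen Process) Each particle carries an independent Poisson clock of rate $\lambda$. When clock $i$ rings, $\mathcal S(i,u)$ is applied with an independent $u$ of density $g$. Between rings the state follows $\varphi_t$.

The generator is
$$\mathcal G=\mathcal L+\lambda\sum_i(\Pi_i-I),\qquad \mathcal L=v\cdot\nabla_q-\nabla\Phi\cdot\nabla_v,\qquad \Pi_if(z)=\int f(\mathcal S(i,u)z)g(u)\,du .$$
The $\Pi_i$ are commuting orthogonal projections in $L^2(\pi)$, whose norm we denote by $\|\cdot\|$. For a set $B$ of labels, put $\Pi_B=\prod_{j\in B}\Pi_j$. Let $E_B$ be the conditional expectation under $\pi$ given $(q_j,v_j)_{j\notin B}$.

If the initial law is $f\pi$, the law at time $t$ is $f_t\pi$, where
$$\partial_tf_t=-\mathcal Lf_t+\lambda\sum_i(\Pi_i-I)f_t,\qquad f_t(z)=\mathbb E f(X_t^*). \tag{2.1}$$
Here $X^*$ starts at $z$ and is the Andersen process with the flow run backward.

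The labels are the vertices of a connected graph, with distance $|i-j|$ and balls $B(i,r)$. The constants $b,D,\alpha>0$ below do not depend on $N$.

**(A1)** $|B(i,r)|\le b(1+r)^D$ for all $i$ and $r$.

**(A2)** $\Phi\in C^\infty(\mathbb D)$. The force $\nabla_{q_i}\Phi$ depends only on $(q_j)_{j\in B(i,1)}$. It is bounded by $b$, together with its partial derivatives of orders one and two.

**(A3)** For every ball $B$, including the whole graph, and every configuration outside $B$, the conditional law $\pi_B$ of $(q_j)_{j\in B}$ under $\pi$ satisfies
$$\int h^2\log h^2\,d\pi_B\le\frac2\alpha\int|\nabla h|^2d\pi_B\quad\text{whenever}\quad\int h^2d\pi_B=1 .$$

Condition (A3) implies the Poincaré inequality $\operatorname{Var}_{\pi_B}h\le\alpha^{-1}\int|\nabla h|^2d\pi_B$. For lattice systems, (A3) follows from the Dobrushin–Shlosman mixing condition [21]. An example is the rotor potential $\Phi=-J\sum_{|i-j|=1}\cos2\pi(q_i-q_j)$ on a box of $\mathbb Z^D$, with $|J|$ small.

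Unless stated otherwise, $C$ and $c$ are positive constants which may depend on $d,b,D,\alpha,\lambda$ and on the exponent $A$ of Definition 2.3. They never depend on $N$ or on the initial state, and $N$ is always large. The letter $K$ stands for a quantity of the form $\ell^C$. A quantity is *negligible* if it is bounded by $N^Ce^{-c\ell^2}$.

For $z,z'\in\Gamma$ put $\delta_j(z,z')=\min\{1,\operatorname{dist}(q_j,q_j')+|v_j-v_j'|\}$. The next estimate is of a classical type [13].

**Lemma 2.2** (Finite Speed of Propagation) *Let $z(t)$ and $z'(t)$ both follow the forward flow, or both the backward flow, with velocity substitutions. Suppose that the substitutions agree for every particle other than $i$. If $L\ge1$ and $\delta_j(z(0),z'(0))\le Le^{-|i-j|}$ for all $j$, then*
$$\delta_j(z(t),z'(t))\le Le^{Ct-|i-j|}\quad\text{for all }j .$$

*Proof* A common substitution does not increase $\delta_j$. By (A2), for $j\ne i$,
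$$\delta_j(t)\le\delta_j(0)+C\int_0^t\sum_{k\in B(j,1)}\delta_k(r)\,dr .$$
Also $\delta_i\le1$. Apply Gronwall's inequality to $\max_je^{|i-j|}\delta_j$. $\square$

**Definition 2.3** (Admissible Density) A probability density $f$ with respect to $\pi$ is *admissible with exponent $A$* if:

1. $\log f$ is Lipschitz with constant $N^A$;
2. $\int e^{|v_j|}f\,d\pi\le N^A$ for every $j$;
3. $f\pi$ is the law of a function $Z(\xi_1,\dots,\xi_N)$ of independent random elements, and $\delta_j(Z,Z')\le N^Ae^{-|i-j|}$ whenever $Z'$ is obtained by changing $\xi_i$ alone.

We write $|v|_\infty=\max_j|v_j|$ and $H(f)=\int f\log f\,d\pi$.

**Lemma 2.4** *Let $f$ be admissible with exponent $A$. The densities $f_t$, $0\le t\le A\ell$, are admissible with a common exponent independent of $N$. Moreover, for every set $B$ of labels and every $r>0$,*
$$\log\frac f{E_Bf}\le C|B|\,(\ell+|v|_\infty^2),\qquad \int_{|v|_\infty>r}f\,d\pi\le N^{A+1}e^{-r}. \tag{2.2}$$
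*In particular $H(f)\le N^2$.*

*Proof* For fixed collisions the map $z\mapsto X_t^*$ is $e^{Ct}$-Lipschitz, so (2.1) preserves property 1. The speed $|v_j(t)|$ is at most $Ct$ plus the initial speed or the last refreshed speed, which gives property 2. For property 3, adjoin the clock and the refreshed velocities of particle $i$ to $\xi_i$, and use Lemma 2.2.

Changing each coordinate in $B$ by at most $N^{-A-1}$ changes $\log f$ by at most 1. The resulting cube has conditional $\pi$-probability at least $\exp\{-C|B|(\ell+|v|_\infty^2)\}$. This proves the first bound in (2.2). The second is Markov's inequality. Taking $B$ to be the whole graph gives $H(f)\le NK\le N^2$. $\square$

## 3 The Cutoff Theorem

**Theorem 3.1** (Main Theorem) *Assume (A1)–(A3), and let $\nu=\lambda N$ with $\lambda>0$ fixed. For every $N\ge N_0$ there is a time $T_N$ such that*
$$\Delta(T_N)\ge1-\frac1{\log N},\qquad\Delta(T_N+C\log\log N)\le\frac1{\log N}, \tag{3.1}$$
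*and*
$$c_0\Big(\lambda+\frac1\lambda\Big)\log N\le T_N\le C_0\Big(\lambda+\frac1\lambda\Big)\log N. \tag{3.2}$$
*The constants $c_0,C_0>0$ depend only on $d,b,D,\alpha$. The constants $C$ and $N_0$ depend also on $\lambda$.*

The plan of the proof is the following. Until shortly before time $\ell/\lambda$ some particle has not collided, and $\Delta$ is close to 1. Shortly after that time, $P_x^t$ can be replaced by a measure with an admissible density. It is essential that these two times agree to leading order. An unspecified constant in the second would give (3.2) but not (3.1).

For an admissible density whose distance to $\pi$ is not too close to 1, we show that a time interval of length 2 reduces the entropy from $H$ to $K\sqrt{1+H}$. After $O(\log\ell)$ such intervals the entropy is a power of $\ell$. Exponential decay removes the remainder in a further time $O(\log\ell)$.

## 4 Proof of Regularization at the Free Streaming Time

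Condition (A3) is not used in this section.

**Theorem 4.1** (Regularization of the Transition Semigroup) *Assume (A1) and (A2), and fix $\lambda>0$. There are constants $C_1,A_1$ with the following property. Put*
$$t_*=\lambda^{-1}\log N+C_1\log\log N .$$
*For large $N$, every $x\in\Gamma$ and every $y\in\mathbb R^{2dN}$ with $|y|\le N^{-A_1}$,*
$$\|P_x^{t_*}-P_x^{t_*}(\,\cdot-y)\|_{TV}\le(\log N)^{-2}.$$
*In particular, the singular part of $P_x^{t_*}$ has mass at most $(\log N)^{-2}$.*

The leading term of $t_*$ cannot be reduced for this class of potentials. If $\Phi=0$, then at time $(\ell-\log\ell)/\lambda$ some particle still has its initial velocity with probability at least $1-1/N$.

We first study a linear problem. Consider $m$ independent clocks which are Poisson processes of rate $\lambda$ with respect to some filtration. Denote their rings by $\tau_k$ and the corresponding labels by $i_k$. Let $\Omega(t)$ be a continuous adapted $dm\times dm$ matrix of norm at most $b_1$, not necessarily symmetric.

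Let $U(t,s)$ be the propagator on $\mathbb R^{2dm}$ of $\ddot y=-\Omega(t)y$. Its norm is at most $e^{\kappa|t-s|}$, where $\kappa=1+b_1$. Let $V_i:\mathbb R^d\to\mathbb R^{2dm}$ be the inclusion of the $i$-th velocity, and put
$$M_t=\sum_{\tau_k\le t}U(t,\tau_k)V_{i_k}V_{i_k}^TU(t,\tau_k)^T .$$
This is the Gram matrix of the map which sends velocity impulses at the rings to the state at time $t$.

**Lemma 4.2** (Spreading in All Directions) *There is $C=C(d,b_1,\lambda)$ such that, for all $m\ge1$ and $T\ge2$,*
$$\mathbb P\big(M_T\ge(me^T)^{-C}I\big)\ge1-(mT)^Ce^{-\lambda T}.$$

*Proof* *Step 1: all but boundedly many directions.* We use the trace of a resolvent as a potential, in the spirit of [2]. Put
$$\epsilon_t=\frac{e^{-2\kappa t}}{dm},\qquad G_t=(I+M_t/\epsilon_t)^{-1},\qquad X_t=\operatorname{tr}G_t .$$
For $t\ge s$, the singular values of $e^{\kappa(t-s)}U(t,s)$ are at least 1. Hence $X_t$ does not increase between rings.

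Write $G_{ii}=V_i^TGV_i$. By the Woodbury formula, a ring of clock $i$ decreases $X$ by
$$\eta_i=\operatorname{tr}\big[(\epsilon+G_{ii})^{-1}V_i^TG^2V_i\big]\ge\operatorname{tr}\big[(\epsilon+G_{ii})^{-1}G_{ii}^2\big]\ge\operatorname{tr}G_{ii}-d\epsilon .$$
Also $0\le\eta_i\le d$, because the decrement of $G$ lies between $0$ and $I$ and has rank at most $d$.

Let $j$ be an integer, $t\in[j,j+1]$ and $U=U(j+1,t)$. Then $M_{j+1}+\epsilon_{j+1}\ge e^{-4\kappa}U(M_t+\epsilon_t)U^T$, and therefore $G_t\ge e^{-4\kappa}U^TG_{j+1}U$. Furthermore,
$$\int_j^{j+1}\sum_iU(j+1,t)V_iV_i^TU(j+1,t)^T\,dt\ge cI .$$
Indeed, any state $(y_1,\dot y_1)$ is reached from $0$ in unit time along a cubic path $y$, and the required force $\ddot y+\Omega y$ has $L^2$ norm at most $C|(y_1,\dot y_1)|$. Together these facts give
$$\int_j^{j+1}\sum_i\eta_i(t)\,dt\ge c_1X_{j+1}-1. \tag{4.1}$$

Choose an integer $p\ge1$ with $1+\lambda pc_1/4\ge e^\lambda$, and an integer $n\ge\max(2pd,2/c_1)$. Let $\psi(x)=x^p\mathbf 1_{x\ge n}$. For $x\ge n$ and $0\le\eta\le d$ we have $\psi(x)-\psi(x-\eta)\ge\frac p2\eta x^{p-1}$. Compensating the jumps, and using the monotonicity of $X$ and (4.1), we get
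$$\mathbb E\psi(X_j)-\mathbb E\psi(X_{j+1})\ge\frac{\lambda p}2\,\mathbb E\big[\mathbf 1_{X_{j+1}\ge n}X_{j+1}^{p-1}(c_1X_{j+1}-1)\big]\ge\frac{\lambda pc_1}4\,\mathbb E\psi(X_{j+1}).$$
Thus $\mathbb E\psi(X_j)\le(2dm)^pe^{-\lambda j}$. The first integer $\sigma_0$ with $X_{\sigma_0}<n$ therefore satisfies
$$\mathbb P(\sigma_0>t)\le Cm^pe^{-\lambda t}. \tag{4.2}$$

The matrix $\hat M_t=U(0,t)M_tU(0,t)^T$ is non-decreasing in $t$. Each eigenvalue of $M_t$ below $\epsilon_t$ contributes more than $1/2$ to $X_t$. So if $\sigma_0\le T$, then $\hat M_{\sigma_0}$ has at most $2n$ eigenvalues below $a_0=e^{-4\kappa T}/(dm)$.

*Step 2: the remaining directions.* We define stopping times $\sigma_1<\dots<\sigma_{2n}$. Given $\sigma_r$, choose measurably a unit eigenvector $\xi$ for the least eigenvalue of $\hat M_{\sigma_r}$. The vector $\xi_t=U(0,t)^T\xi$ has the form $(-\dot J(t),J(t))$, where $\ddot J=-\Omega^TJ$. For $\beta\le1/2$, let
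$$\mathcal Z=\{t\in[0,T]:|J(t)|\le\beta|\xi_t|\}.$$

If $t_0\in\mathcal Z$, then $|\dot J(t_0)|\ge|\xi_{t_0}|/2$. For $|t-t_0|\le c$ we have $|\xi_t-\xi_{t_0}|\le|\xi_{t_0}|/4$, and hence $|J(t)|\ge(|t-t_0|/4-\beta)|\xi_{t_0}|$. Such a $t$ belongs to $\mathcal Z$ only if $|t-t_0|\le12\beta$. So $\mathcal Z$ has measure at most $C\beta T$. We take $\beta=c/T$ so that this is at most 1.

Let $i(t)$ be the first index maximizing $|J_i(t)|$. Let $\sigma_{r+1}$ be the first time $t>\sigma_r$ outside $\mathcal Z$ at which clock $i(t)$ rings. After $\sigma_r$, both $i(t)$ and $\mathbf 1_{\mathcal Z}(t)$ are predictable, so these rings have intensity $\lambda\mathbf 1_{t\notin\mathcal Z}$. Therefore
$$\mathbb P(\sigma_{r+1}-\sigma_r>t\mid\mathcal F_{\sigma_r})\le e^{-\lambda(t-1)}. \tag{4.3}$$

If $\sigma_{r+1}\le T$, then $\hat M_{\sigma_{r+1}}\ge\hat M_{\sigma_r}+\zeta\zeta^T$ for a vector $\zeta$ with
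$$|\zeta|\le e^{\kappa T},\qquad|\zeta\cdot\xi|\ge\beta e^{-\kappa T}m^{-1/2}.$$
Put $a_r=a_0\theta^r$, where $\theta^{-1}=1+4me^{4\kappa T}\beta^{-2}$. Suppose that $\hat M_{\sigma_r}$ has an eigenvalue below $a_r$. Let $y=s\xi+y'$, with $y'$ in the span of the eigenvectors whose eigenvalues are at least $a_r$. Then
$$Q:=y^T\hat M_{\sigma_{r+1}}y\ge a_r|y'|^2+(\zeta\cdot y)^2 .$$
Hence $|y'|^2\le Q/a_r$ and $|s|\le(\sqrt Q+|\zeta||y'|)/|\zeta\cdot\xi|$, which gives $Q\ge a_{r+1}|y|^2$.

By the min-max principle and induction, $\hat M_{\sigma_r}$ has at most $2n-r$ eigenvalues below $a_r$ whenever $\sigma_r\le T$. On the event $\sigma_{2n}\le T$ we thus have
$$M_T\ge e^{-2\kappa T}a_{2n}I\ge(me^T)^{-C}I .$$
Finally, (4.2) and (4.3) give $\mathbb Ee^{\lambda(1-1/T)\sigma_{2n}}\le m^p(CT)^{2n+1}$. Markov's inequality completes the proof. $\square$

Applied with $m=N$, the lemma would lose a constant factor in the time. We apply it instead to balls of logarithmic size, with exponential weights.

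*Proof of Theorem 4.1* Put $T=t_*$, so that $T\le2\ell/\lambda$ for large $N$. With probability $1-O(\ell/N)$ there are at most $N^2$ collisions before $T$, and all refreshed velocities satisfy $|u_k|\le N$. We work on this event.

For given collision times and labels, parametrize the trajectory by the jumps $w_k=u_k-v_{i_k}(\tau_k-)$. The change of variables $u\mapsto w$ is triangular with unit Jacobian, so $w$ has density $p(w)=\prod_kg(u_k(w))$. Let $\Psi(w)\in\mathbb R^{2dN}$ be the lifted state at time $T$.

By (A2) and Gronwall's inequality, the first two derivatives of $\Psi$ and of $u_k(w)$ are bounded by $N^C$, uniformly in $x$ and $w$. The differential $D\Psi$ sends impulses to the final state of $\ddot y=-\nabla^2\Phi(q(t))y$.

Fix $i$. Let $\Lambda=B(i,R)$, and let $W$ multiply the $j$-th block by $e^{|i-j|}$. By (A1) and (A2), the matrix
$$\Omega(t)=W\,[\nabla^2\Phi(q(t))]_{\Lambda\Lambda}\,W^{-1}$$
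has bounded norm. Apply Lemma 4.2 to it and to the clocks in $\Lambda$. Since $|\Lambda|T\le K$, we can choose $C_1\ge3/\lambda$ so that the exceptional probability is at most $\ell^{-3}/N$. Outside an event of probability $\ell^{-3}$, the conclusion of the lemma then holds for every $i$.

Let $e$ be a coordinate vector of particle $i$. There are impulses of size at most $N^C$ which steer the weighted system from $0$ to $e$, along a trajectory bounded by $N^C$. Multiply the impulses and the trajectory by $W^{-1}$, and extend them by zero outside $\Lambda$. The final state is still $e$. The full linearized equation holds up to a force of size $N^Ce^{-R}$, which comes from the boundary of $\Lambda$.

Doing this for all $i$ and $e$ gives a matrix $P$ of norm at most $N^C$ such that $D\Psi\,P-I$ is negligible. Consequently, on an event $\mathcal O$ of probability at least $1-2\ell^{-3}$,
$$D\Psi\,D\Psi^T\ge N^{-C}I .$$

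Fix again the times and labels. On an $N^{-C}$-neighborhood of the corresponding section of $\mathcal O$, with $C$ large enough, define the vector field
$$Y=D\Psi^T(D\Psi\,D\Psi^T)^{-1}y .$$
There $|Y|$, $|\operatorname{div}Y|$ and $|Y\cdot\nabla\log p|$ are at most $N^C|y|$. If $A_1$ is large, the time-one map $\Theta$ of $Y$ is defined and injective on the section. It satisfies
$$\Psi(\Theta w)=\Psi(w)+y,\qquad p(\Theta w)\,|\det D\Theta(w)|\ge(1-N^{-1})\,p(w).$$
Change variables and integrate over the times and labels. For every Borel set $E\subset\Gamma$ we obtain
$$P_x^T(E)\ge(1-N^{-1})\big(P_x^T(E-y)-2\ell^{-3}\big),$$
which proves the estimate. The statement on the singular part follows by averaging over $y$ in a ball. $\square$

**Corollary 4.3** *There is $A$ such that, for large $N$ and every $x\in\Gamma$, some density $f$ admissible with exponent $A$ satisfies $\|P_x^{t_*}-f\pi\|_{TV}\le2\ell^{-2}$.*

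*Proof* Let $(q,v)$ be the state at time $t_*$. With probability at least $1-2\ell^{-3}$, every particle has collided and $|v|_\infty\le C_2\ell$. Let $\bar v_j$ be the projection of $v_j$ onto the ball of radius $C_2\ell$.

Put $L=N^{A_1+2}$ and $Z=(q+y,\bar v+y')$. Here the coordinates of $y$ and $y'$ are independent of each other and of the process, with densities proportional to $e^{-L|s|}$ and $e^{-L|s|-s^2/2}$ respectively. Since $\mathbb P(|(y,y')|>N^{-A_1})\le1/N$, Theorem 4.1 shows that the law $f\pi$ of $Z$ is within $2\ell^{-2}$ of $P_x^{t_*}$.

Given $(q,v)$, the logarithm of the density of $Z$ with respect to $\pi$ has partial derivatives bounded by $L+b+C_2\ell$. This bound passes to mixtures, which gives property 1 of Definition 2.3. Property 2 follows from the truncation, and property 3 from Lemma 2.2. $\square$

## 5 Exponential Decay of the Entropy

For $f\ge0$ define
$$e_j(f)=\|(I-\Pi_j)\sqrt f\|^2=\frac12\iint\Big(\sqrt{f(z)}-\sqrt{f(\mathcal S(j,u)z)}\Big)^2g(u)\,du\,\pi(dz),$$
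and $\mathcal E(f)=\sum_je_j(f)$. Each $e_j$ is convex and homogeneous of degree one. Every conditional expectation $E$ satisfies the elementary inequalities
$$\|\sqrt f-E\sqrt f\|^2\le\|\sqrt f-\sqrt{Ef}\|^2\le2\|\sqrt f-E\sqrt f\|^2. \tag{5.1}$$

The next proposition is an auxiliary result. Its proof adapts the Wasserstein corrector of Lu [10], which was applied to velocity refreshment in [14, 15]. To allow non-convex potentials, we replace the squared distance to equilibrium by the value of one step of the minimization scheme of [7]. A different corrector for non-convex potentials appears in [8].

**Proposition 5.1** *Assume (A1)–(A3), and let $f$ be a probability density with $\log f$ Lipschitz. Then $H(f_t)$ is non-increasing, and*
$$\lambda\int_0^\infty\mathcal E(f_t)\,dt\le H(f),\qquad H(f_t)\le\gamma e^{-c_2t/\gamma}H(f). \tag{5.2}$$
*Here $\gamma=3+\lambda+3/\lambda$, and $c_2>0$ depends only on $d,b,D,\alpha$.*

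*Proof* Mollifying $\log f$ and normalizing changes $f$, and hence every $f_t$, by a factor uniformly close to 1. We may therefore assume that all derivatives of $\log f$ of positive order are bounded. By (2.1) this persists on bounded time intervals, which justifies the differentiations below.

Let $\rho=\rho_t(q)$ be the Lebesgue density of the positions. Let $u$ and $\Sigma$ be the conditional mean and covariance of $v$ given $q$. Let $\mathcal H(\sigma)$ be the relative entropy of a density $\sigma$ on $\mathbb D$ with respect to the position marginal of $\pi$. Write $H=H(f_t)=\mathcal H(\rho)+H_v$. Since Gaussians maximize entropy for a given covariance,
$$\int\big(|u|^2+\operatorname{tr}\Sigma-dN-\log\det\Sigma\big)\rho\,dq\le2H_v. \tag{5.3}$$

By (2.1) and Jensen's inequality,
$$-H'\ge\lambda\sum_j\int f_t\log\frac{f_t}{\Pi_jf_t}\,d\pi .$$
The $j$-th integral is at least $\|\sqrt{f_t}-\sqrt{\Pi_jf_t}\|^2\ge e_j(f_t)$. This proves the first part of (5.2). By subadditivity of entropy for product measures [4], the sum is also at least $H_v$. Thus
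$$H'\le-\lambda H_v. \tag{5.4}$$

Choose $\tau\in(0,1]$, depending only on $d,b,D$, with $\nabla^2\Phi\ge-I/\tau$. With $W_2$ the Wasserstein distance on $\mathbb D$, put
$$G(t)=\min_\sigma\Big\{\frac{W_2^2(\rho_t,\sigma)}{2\tau}+\mathcal H(\sigma)\Big\}.$$
The solution $\sigma_r$ of the Smoluchowski equation $\partial_r\sigma=\Delta\sigma+\nabla\cdot(\sigma\nabla\Phi)$ with $\sigma_0=\rho$ satisfies [16]
$$W_2^2(\rho,\sigma_r)\le r\big(\mathcal H(\rho)-\mathcal H(\sigma_r)\big),\qquad\mathcal H(\sigma_r)\le e^{-2\alpha r}\mathcal H(\rho).$$
Testing the minimum with $\sigma_\tau$ gives
$$0\le G\le(1-c_2)\mathcal H(\rho),\qquad c_2=\tfrac12(1-e^{-2\alpha\tau}). \tag{5.5}$$

Fix $t$ and a minimizer $\sigma$. We use the following facts [5]. The optimal map from $\rho$ to $\sigma$ lifts to the gradient $T$ of a convex function. The displacement $T(q)-q$ is periodic, and $\int|T-q|^2\rho=W_2^2(\rho,\sigma)$. The absolutely continuous part $S$ of the non-negative matrix measure $DT$ satisfies $\rho=\sigma(T)\det S$ almost everywhere.

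The moment equations of (2.1) are
$$\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad\partial_tu+u\cdot\nabla u=-\nabla\Phi-\lambda u-\rho^{-1}\nabla\cdot(\rho\Sigma).$$
Let $Q_r$ be the lifted flow of $u$ from time $t$ to time $t+r$. Then
$$G(t+r)\le\bar G(r):=\frac1{2\tau}\int|Q_r(q)-T(q)|^2\rho\,dq+\mathcal H(\sigma),$$
with equality at $r=0$. The second derivatives of these barriers are locally uniformly bounded, so the continuous function $G$ is locally semiconcave. Hence $G'=\bar G'(0)$ and $G''\le\bar G''(0)$ for almost every $t$, and the singular part of $G''$ is non-positive.

We have $\tau\bar G'(0)=\int(q-T)\cdot u\,\rho$. The moment equations and an integration by parts give
$$\tau(\bar G''+\lambda\bar G')(0)\le\int\big[|u|^2+\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma S)+(T-q)\cdot\nabla\Phi\big]\rho\,dq .$$
We estimate the last two terms by
$$\operatorname{tr}(\Sigma S)\ge dN+\log\det\Sigma+\log\frac\rho{\sigma(T)},\qquad(T-q)\cdot\nabla\Phi\le\Phi(T)-\Phi(q)+\frac{|T-q|^2}{2\tau}.$$
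With (5.3) and (5.5) we obtain, in the sense of distributions,
$$\tau(G''+\lambda G')\le2H_v+G-\mathcal H(\rho)\le2H_v-c_2\mathcal H(\rho). \tag{5.6}$$

By Cauchy–Schwarz, $\tau|G'|\le\sqrt{2\tau G}\sqrt{2H_v}\le H$. Therefore
$$Y=(2+3/\lambda)H+\tau(G'+\lambda G)$$
satisfies $H\le Y\le\gamma H$. By (5.4) and (5.6), $Y'\le-c_2H\le-c_2Y/\gamma$. Since $H$ is continuous, the second part of (5.2) follows. $\square$

## 6 Fluctuations of the Logarithm of the Density

In this section we assume (A1)–(A3), and $f$ is admissible. Put $h=\sqrt f$ and
$$s=\ell^{-2D-1},\qquad\Gamma_0=\{|v|_\infty\le\ell^2\}.$$
The *varentropy* $\mathcal V(f)$ is the variance of $\log f$ under $f\pi$.

**Theorem 6.1** (Varentropy and Dissipation) *For every admissible $f$,*
$$\int_s^{1+s}\mathcal V(f_t)\,dt\le K\Big(1+\int_0^2\mathcal E(f_t)\,dt\Big).$$

The proof has three steps. The varentropy is controlled by the variation of $h$ inside balls. A change of positions inside a ball can be produced by changing velocities at two different times. The change at the earlier time is paid for by the dissipation at and after that time.

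**Lemma 6.2** (Reduction to Balls) *With $B_i=B(i,R)$,*
$$\mathcal V(f)\le1+K\sum_i\|h-E_{B_i}h\|^2 .$$

*Proof* Let $Z^i$ be obtained from $Z$ in Definition 2.3 by resampling $\xi_i$. The Efron–Stein inequality [4] gives
$$\mathcal V(f)\le\frac12\sum_i\mathbb E\big(\log f(Z)-\log f(Z^i)\big)^2 .$$
The function $\log E_{B_i}f$ is $N^C$-Lipschitz and depends only on the particles outside $B_i$. Its values at $Z$ and $Z^i$ therefore differ negligibly. With $r_i=f/E_{B_i}f$, we get $\mathcal V(f)\le3\sum_i\int f\log^2r_i\,d\pi$, up to a negligible term.

Now use $r\log^2r\le(2+\log_+r)^2(\sqrt r-1)^2$, an inequality of the kind used in [17]. It gives
$$\int f\log^2r_i\,d\pi\le\int(2+\log_+r_i)^2\big(\sqrt f-\sqrt{E_{B_i}f}\big)^2d\pi .$$
By (2.2), the first factor is at most $K$ on $\Gamma_0\cup\{r_i\le1\}$. On the remaining set the second factor is at most $f$, and (2.2) shows that the contribution is negligible. Apply (5.1). $\square$

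**Lemma 6.3** (Spreading in Configuration Space) *Let $B=B(i,R)$ and $\Lambda=B(i,2R)$. Up to a negligible term,*
$$\|h-E_Bh\|^2\le K\sum_{j\in\Lambda}\big(e_j(f)+e_j(f\circ\varphi_s)\big).$$

*Proof* Denote the sum by $\mathcal D$. Put
$$h_1=\Pi_\Lambda h,\qquad h_2=\big(\Pi_\Lambda(h\circ\varphi_s)\big)\circ\varphi_{-s}.$$
These functions have norm at most 1, and their logarithms are $N^C$-Lipschitz. Since $I-\Pi_\Lambda\le\sum_{j\in\Lambda}(I-\Pi_j)$,
$$\|h-h_1\|^2+\|h-h_2\|^2\le\mathcal D. \tag{6.1}$$

*Step 1: small translations.* Let $a\in\mathbb R^{dN}$ be supported in $B$, with $|a|_1:=\sum_j|a_j|\le s/\ell^2$. For $z=(q,v)$ write $z+a=(q+a,v)$. We claim that, up to a negligible term,
$$\|h(\cdot+a)-h\|^2\le C\mathcal D. \tag{6.2}$$

Let $q(r)$, $-s\le r\le0$, be the lifted solution of (1.1) with state $z$ at time 0. Let $q(r)+y(r)$ be the solution with $y(-s)=0$ and $y(0)=a$. The integral equation for $y$ is a contraction with constant $Cs^2$, both for the norm $|\cdot|_1$ and for the norm $\max_je^{\operatorname{dist}(j,B)}|y_j|$. So $y$ exists and is unique, and in each of these norms
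$$|y(r)|\le2|a|,\qquad|\dot y(r)|\le2|a|/s. \tag{6.3}$$

Define $Tz=(q+a,v+\dot y(0))$. This is a diffeomorphism of $\Gamma$, since it is a translation in the coordinates $(q(0),q(-s))$. For the same reason,
$$|\det DT(z)|=\frac{|\det J(z)|}{|\det J(Tz)|},\qquad J=\frac{\partial q(-s)}{\partial v}=-s\big(I+O(s^2)\big).$$
By (A2) and (6.3), the Hessians of $\Phi$ along the two trajectories differ by at most $C|a|_1$ in trace norm. The linearized equation then shows that $J(z)-J(Tz)$ has trace norm at most $Cs^3|a|_1$. Hence $\big|\log|\det DT|\big|\le C$.

On $\Gamma_0$, (6.3) also shows that the energies of $z$ and $Tz$ differ by at most $C$. Thus, for every $F\ge0$,
$$\int_{\Gamma_0}F(Tz)\,d\pi\le C\int F\,d\pi,\qquad\int F(z+a)\,d\pi\le C\int F\,d\pi. \tag{6.4}$$

Now decompose
$$\begin{aligned}h(z)-h(z+a)={}&(h-h_2)(z)+(h_2-h_1)(Tz)+(h_1-h)(z+a)\\&+[h_2(z)-h_2(Tz)]+[h_1(Tz)-h_1(z+a)].\end{aligned}$$
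By (6.1) and (6.4), the first line has squared norm at most $C\mathcal D$ on $\Gamma_0$.

The points $\varphi_{-s}z$ and $\varphi_{-s}Tz$ have the same positions. By (6.3), their velocities outside $\Lambda$ differ negligibly. The same holds for $Tz$ and $z+a$. The two brackets are therefore negligible multiples of $h_2(z)$ and $h_1(z+a)$. The contribution of $\Gamma\setminus\Gamma_0$ to the left side of (6.2) is negligible by (2.2) and (6.4). This proves (6.2).

*Step 2: the Poincaré inequality.* Put $\sigma=s/(d|B|\ell^2)$. Let $\chi$ be a smooth product probability density on $[-\sigma,\sigma]^{d|B|}$ whose partial derivatives have $L^1$ norm at most $C/\sigma$. Put $\tilde h=\int h(\cdot+a)\chi(a)\,da$. The derivatives of $\chi$ have integral zero, so (6.2) and Minkowski's inequality give
$$\|h-\tilde h\|^2+\|\nabla_{q_B}\tilde h\|^2\le K\mathcal D,$$
up to a negligible term.

Let $E_B^q$ integrate the positions in $B$ against $\pi_B$. By the Poincaré inequality for $\tilde h$, the same bound holds for $\|h-E_B^qh\|^2$. Since $E_B=E_B^q\Pi_B$ and $\|h-\Pi_Bh\|^2\le\mathcal D$, the lemma follows. $\square$

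About $\nu s$ collisions occur during a time $s$, and this is nearly of order $N$. The next lemma shows that distant collisions increase $e_j$ only negligibly.

**Lemma 6.4** (Transport of the Dissipation) *For every admissible $f$,*
$$\mathcal E(f_s\circ\varphi_s)\le K\Big(1+\mathcal E(f)+\int_0^s\mathcal E(f_r)\,dr\Big).$$

*Proof* Put $F_r=f_r\circ\varphi_r$ and
$$\Pi_k^rF(z)=\int F(\Theta_uz)g(u)\,du,\qquad\Theta_u=\varphi_{-r}\,\mathcal S(k,u)\,\varphi_r .$$
Equation (2.1) has the Duhamel form
$$e^{\nu t}F_t=f+\lambda\sum_k\int_0^te^{\nu r}\,\Pi_k^rF_r\,dr .$$
Since $e_j$ is convex and homogeneous,
$$e^{\nu t}e_j(F_t)\le e_j(f)+\lambda\sum_k\int_0^te^{\nu r}e_j(\Pi_k^rF_r)\,dr. \tag{6.5}$$

For $k\in B(j,R)$, the triangle inequality and (5.1) give
$$e_j(\Pi_k^rF_r)\le2e_j(F_r)+2\|\sqrt{f_r}-\sqrt{\Pi_kf_r}\|^2\le2e_j(F_r)+4e_k(f_r).$$

Let $|j-k|>R$ and $\mathcal S=\mathcal S(j,u')$. We claim that $\Theta_u\mathcal Sz$ and $\mathcal S\Theta_uz$ are negligibly close, uniformly in $z,u,u'$. By Lemma 2.2, at labels at distance at least $R/2$ from $k$, both agree with $\mathcal Sz$ up to $Ce^{-R/2}$. The other labels are at distance more than $R/2$ from $j$. There both points agree with $\Theta_uz$ to the same accuracy.

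Convexity gives
$$e_j(\Pi_k^rF_r)\le\frac12\iiint\Big(\sqrt{F_r(\Theta_uz)}-\sqrt{F_r(\Theta_u\mathcal Sz)}\Big)^2g(u)g(u')\,du\,du'\,\pi(dz).$$
Since $\log F_r$ is $N^C$-Lipschitz, we may interchange $\Theta_u$ and $\mathcal S$ at a negligible cost. The point $\Theta_uz$ has law $\pi$. Hence $e_j(\Pi_k^rF_r)\le e_j(F_r)$, up to a negligible term.

Insert these bounds into (6.5). The total coefficient of $e_j(F_r)$ is $\nu+\lambda|B(j,R)|$, so the factors $e^{\nu s}$ cancel in Gronwall's inequality. Up to a negligible term,
$$e_j(F_s)\le e^{\lambda s|B(j,R)|}\Big(e_j(f)+4\lambda\sum_{k\in B(j,R)}\int_0^se_k(f_r)\,dr\Big).$$
The exponential is bounded by the choice of $s$. Sum over $j$ and use (A1). $\square$

*Proof of Theorem 6.1* By Lemma 2.4, the three lemmas apply to $f_t$ uniformly for $t\le2$. Each label belongs to at most $K$ of the balls $B(i,2R)$. Thus, for $0\le t\le1$,
$$\mathcal V(f_{t+s})\le K\Big(1+\mathcal E(f_{t+s})+\mathcal E(f_t)+\int_t^{t+s}\mathcal E(f_r)\,dr\Big).$$
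Integrate in $t$. $\square$

**Corollary 6.5** (Abrupt Convergence) *If $f$ is admissible and $\|f\pi-\pi\|_{TV}\le1-1/(2\ell)$, then $\|f_t\pi-\pi\|_{TV}\le\ell^{-2}$ for $t\ge C\log\ell$.*

*Proof* By Theorem 6.1 and (5.2), there is $r\le2$ with $\mathcal V(f_r)\le K(1+H(f))$. We now use the reverse Pinsker argument of [19]. Put $\delta=1/(2\ell)$. We have $\int\min(f_r,1)\,d\pi\ge\delta$ and $\pi(f_r>2/\delta)\le\delta/2$. So the set $\{f_r\le2/\delta\}$ has probability at least $\delta/2$ under $f_r\pi$. Chebyshev's inequality yields
$$H(f_r)\le\log(2/\delta)+\sqrt{2\mathcal V(f_r)/\delta}.$$
It follows that
$$1+H(f_2)\le K\sqrt{1+H(f)} .$$

The distance to $\pi$ does not increase with time. By Lemma 2.4, the last inequality therefore holds with one value of $K$ for every initial density $f_t$, $t\le\ell$. Each application replaces an upper bound for $\log\big((1+H)/K^2\big)$ by half of it. Since $H(f)\le N^2$, after $\lceil\log_2(3\ell)\rceil$ applications the entropy is at most $eK^2$. By (5.2), it is below $\ell^{-4}$ after a further time $C\log\ell$. Pinsker's inequality completes the proof. $\square$

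## 7 Proof of the Cutoff Theorem

It remains to establish two lower bounds.

**Lemma 7.1** (Particles Without Collisions) *Under (A2), $\Delta\big((\ell-\log\ell)/\lambda\big)\ge1-1/N$.*

*Proof* Give every particle the initial speed $V$. At the stated time $t$, some clock has not rung with probability $1-(1-\ell/N)^N\ge1-1/N$. In that case $|v|_\infty\ge V-Ct$. The $\pi$-probability of this inequality tends to zero as $V\to\infty$. $\square$

The second bound expresses, for large $N$, the slowing down at high collision frequency which was observed for one particle in [9, Sect. 7].

**Lemma 7.2** (Slow Convergence on the Diffusive Time Scale) *Assume (A1)–(A3). There are $c_3,\lambda_0>0$, depending only on $d$ and $b$, such that $\Delta(c_3\lambda\ell)\ge1-1/\ell$ for every fixed $\lambda\ge\lambda_0$ and all large $N$.*

*Proof* Let $\psi_i$ be $\cos2\pi q_i^1$, centered and normalized in $L^2(\pi)$. By (A2), the density of $q_i$ under $\pi$ is bounded above and below. So $|\psi_i|,|\nabla\psi_i|\le C_3$ with $C_3=C_3(d,b)\ge1$. Put
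$$a_1=\frac{8C_3^2}\lambda,\qquad\lambda_0=20C_3^2,\qquad c_3=\frac1{128C_3^2},\qquad t=c_3\lambda\ell .$$
Then $e^{2a_1t}=N^{1/8}$ and $a_1\le\lambda/4$. With $P^r=e^{r\mathcal G}$, we claim that
$$\|P^t\psi_i\|>N^{-1/4}\quad\text{for every }i. \tag{7.1}$$

Suppose that this fails for $\psi=\psi_i$. For $0\le a\le a_1$ put
$$F_a=\int_0^te^{ar}P^r\psi\,dr,\qquad m(a)=\langle\psi,F_a\rangle .$$
Then $(-\mathcal G-a)F_a=\psi-e^{at}P^t\psi$. Below, $o(1)$ denotes terms of size $O(t^2N^{-1/8})$.

Let $\mathcal J$ reverse all velocities, and let $F_a^o$ be the part of $F_a$ which is odd in $v$. The adjoint of $P^r$ is $\mathcal JP^r\mathcal J$, so $\langle\mathcal JP^r\psi,P^{r'}\psi\rangle=\langle\psi,P^{r+r'}\psi\rangle$. For $r+r'\ge t$ this is at most $N^{-1/4}$ in absolute value. Hence
$$m'(a)=\langle\mathcal JF_a,F_a\rangle+o(1)=\|F_a\|^2-2\|F_a^o\|^2+o(1).$$
Odd functions have velocity average zero, and $\sum_j(I-\Pi_j)\ge I-\prod_j\Pi_j$. Therefore
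$$\lambda\|F_a^o\|^2\le\langle F_a,-\mathcal GF_a\rangle=a\|F_a\|^2+m(a)+o(1). \tag{7.2}$$
Since $\|F_a\|\ge|m(a)|$, we obtain $m'\ge m^2/2-2m/\lambda-1$. In particular, $m'\ge m^2/4$ whenever $m\ge10$.

On the other hand,
$$1+o(1)=\langle\psi,-\mathcal GF_0\rangle=\langle v\cdot\nabla\psi,F_0^o\rangle\le C_3\|F_0^o\| .$$
So (7.2) gives $m(0)>\lambda/(2C_3^2)\ge10$. The differential inequality now forces $m$ to become infinite by $a=4/m(0)<a_1$. This is impossible, and (7.1) is proved.

By (7.1) there is $x$ for which the numbers $\beta_i=P^t\psi_i(x)$ satisfy $|\beta|^2\ge N^{1/2}$. Let $S=\sum_i\beta_i\psi_i$. Its mean is $|\beta|^2$ under $P_x^t$ and $0$ under $\pi$. Its variance under $\pi$ is at most $C|\beta|^2$, by the Poincaré inequality.

By Lemma 2.2, resampling the collisions of particle $j$ changes $S$ at time $t$ by at most $C\sum_{i\in B(j,R)}|\beta_i|$, plus a negligible multiple of $|\beta|$. The Efron–Stein inequality then bounds the variance of $S$ under $P_x^t$ by $K|\beta|^2$. Testing with the event $\{S\ge|\beta|^2/2\}$ gives $\Delta(t)\ge1-KN^{-1/2}$. $\square$

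*Proof of Theorem 3.1* For $x\in\Gamma$ let $f$ be the density given by Corollary 4.3. Then
$$\|P_x^{t_*+t}-f_t\pi\|_{TV}\le2\ell^{-2}\quad\text{for all }t\ge0. \tag{7.3}$$
Since $H(f)\le N^2$, (5.2) and Pinsker's inequality show that
$$\Delta(t_*+3\gamma\ell/c_2)\le1/\ell. \tag{7.4}$$

Define
$$T_N=\sup\{t:\Delta(t)\ge1-1/\ell\}-1 .$$
As $\Delta$ is non-increasing, $\Delta(T_N)\ge1-1/\ell>\Delta(T_N+2)$. The upper bound in (3.2) follows from (7.4), because $\gamma\le5(\lambda+1/\lambda)$. The lower bound follows from Lemma 7.1 if $\lambda\le\lambda_0$, and from Lemma 7.2 otherwise.

Put $t_0=\max(T_N+2,t_*)$. Lemma 7.1 gives $T_N\ge(\ell-\log\ell)/\lambda-1$, and so $t_0\le T_N+C\log\ell$. Since $t_0\le C\ell$, Lemma 2.4 shows that $f_{t_0-t_*}$ is admissible, with an exponent independent of $x$ and $N$. By (7.3), its distance to equilibrium is at most
$$1-1/\ell+2\ell^{-2}\le1-1/(2\ell).$$
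Corollary 6.5 and (7.3) now give
$$\|P_x^{t_0+C\log\ell}-\pi\|_{TV}\le3\ell^{-2}\le1/\ell$$
for every $x$. This is (3.1). $\square$

## 8 Concluding Remarks

For the systems considered here, the time scale $N/\nu$ of [9] survives the interaction in two ways. The law is regularized by the time $\frac N\nu\log N$, to leading order, at every temperature. Under (A3), and when $\nu/N$ is fixed and at most 1, order $N\log N$ collisions are necessary and sufficient for equilibrium from the worst initial state. Raising $\nu/N$ far above 1 lengthens the mixing time in proportion.

Three questions are not settled by our results.

- We locate the cutoff only up to constant factors. We expect $T_N/\log N$ to converge for translation invariant systems, but have not proved it.
- The ratio $\nu/N$ is fixed before $N\to\infty$. Nothing is claimed about the limit $\nu\to0$ at fixed $N$.
- The interaction graph does not change with time. A fluid, in which particles change their neighbors, is not covered.
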